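# Nearly Tight Cube-root Bounds on the Throughput Loss of OCS-based GPU Clusters under Symmetric Real-valued Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical circuit switches (OCSes) are replacing the electronic core of large GPU clusters. Han et al. showed that a leaf–spine–OCS cluster with two links per leaf–spine pair is free of routing polarization, provided that every pair of leaves asks for a whole number of links. Traffic rates are real numbers, however, and many leaf pairs must then share one circuit. We ask how much throughput the cluster loses against a nonblocking Clos fabric on the worst symmetric, splittable traffic matrix, when the logical topology is chosen for that matrix.

We determine this loss up to the cube root of a logarithm. Suppose that each leaf and spine has $K$ downlinks and $K$ uplinks, that the OCSes have enough ports for all Pods, and that there are $\gamma K^4$ GPUs, with $6/K\le\gamma\le1$. With two links per leaf–spine pair, a randomized polynomial-time algorithm loses only an $O((\gamma\ln(e+1/\gamma))^{1/3})$ fraction, using direct paths. Conversely, for any number of links per pair, some matrix forces a loss of $\Omega(\gamma^{1/3})$ under every logical topology and every multi-hop routing. The constants are large, so the results are asymptotic.

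## I. Introduction

A three-tier OCS-based cluster attaches GPUs to leaf switches, groups leaves and spines into Pods, and joins the spines of different Pods by reconfigurable circuits [1], [2]. The optical core is meant to do the work of an electronic Clos core at lower cost. The basic theoretical question is how closely it can do so.

Han et al. [1] identified an obstacle, **routing polarization**. Two Pods may have enough circuits between them, but the circuits may end at spines whose links to the relevant leaves are already full. They proved that this can always be avoided when each leaf has $\tau=2$ links to each spine of its Pod. Their input is an *integer* matrix, which reserves whole paths for pairs of leaves. How to obtain that matrix from a workload is left open in [1].

Integrality is a serious restriction. A leaf with $K$ uplinks can reserve paths to at most $K$ partners. No valid integer matrix therefore covers even a faint all-to-all pattern in a large cluster. Leaf pairs have to share circuits, and a shared circuit can be filled only if enough of those leaves have room at its two spines.

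This paper treats arbitrary symmetric real-valued traffic that may be split among paths. The governing parameter is $\rho$, the number of Pods divided by the number of GPUs in a Pod. For $\tau=2$, counting circuits at the Pod level suggests a loss of at most $2\rho$. Our contributions are as follows.

- **Polarization returns under real-valued traffic.** Suppose there are at least six times as many Pods as leaves per Pod, and Pods are not too small. Then some matrix forces a loss of $\Omega(\min\{1,(\rho/\tau^2)^{1/3}\})$, even with multi-hop routing (Theorem 2.1).

- **An algorithm nearly attains this bound.** For $\tau=2$, every matrix can be routed directly with loss $O((\rho\ln(e+1/\rho))^{1/3})$, plus a term that vanishes when the switch radices are large compared with the logarithm of the cluster size (Theorem 3.1).

- **The two bounds give a scaling law.** Let all electronic switches have $K$ downlinks and $K$ uplinks, and let there be $G$ GPUs, with $6K^3\le G\le K^4$. The loss for $\tau=2$ is of order $(G/K^4)^{1/3}$, up to the cube root of a logarithm, and no other $\tau$ improves on this order. As $K\to\infty$, the loss for $\tau=2$ vanishes exactly when $G=o(K^4)$ (Theorem 3.7).

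## II. Background and Motivation

### A. The basic architecture

We use the architecture of [1], with $P\ge2$ Pods. A leaf has $K_{\rm leaf}$ GPU-facing ports and as many uplinks. A spine has $K_{\rm spine}$ leaf-facing ports and as many OCS-facing ports. Within a Pod, each leaf is joined to each spine by $\tau$ links. Every link and every circuit has unit capacity in each direction.

A Pod thus has $n=K_{\rm spine}/\tau$ leaves, $H=K_{\rm leaf}/\tau$ spines, and $N=nK_{\rm leaf}=HK_{\rm spine}$ GPUs. The cluster has $\eta=nP$ leaves and $G=PN$ GPUs, and
$$\rho=P/N.$$

The $h$-th spines of all Pods form **plane** $h$. Circuits join spines of the same plane.

### B. Important Concepts

- A **traffic matrix** $T=[T_{ab}]$ is a symmetric nonnegative real matrix indexed by leaves. Its row sums are at most $K_{\rm leaf}$, and $T_{ab}=0$ when $a$ and $b$ share a Pod. A nonblocking Clos fabric carries every such matrix by splitting it evenly over its paths.

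- A **logical topology** specifies the number $C_{ijh}=C_{jih}$ of duplex circuits between Pods $i$ and $j$ in plane $h$. We assume that the OCS layer can realize any logical topology that respects the spine port counts. Cross Wiring [3] provides this when $K_{\rm spine}$ is even and each OCS has at least $P$ port pairs.

- A **direct path** has the form leaf–spine–spine–leaf.

- For a matrix $R$ indexed by leaves, **block** $(i,j)$ consists of the rows in Pod $i$ and the columns in Pod $j$. Its sum is $R[i,j]$.

### C. The basic model for real-valued traffic

The decision variables are the integers $C_{ijh}\ge0$ and the real rates $x_{abh}=x_{bah}\ge0$ on direct paths. They carry $T$ with loss $\varepsilon\in[0,1]$ if

$$\sum_h x_{abh}=(1-\varepsilon)T_{ab},\tag{1}$$
$$\sum_b x_{abh}\le\tau,\tag{2}$$
$$\sum_{a\in \text{Pod }i}\ \sum_{b\in \text{Pod }j}x_{abh}\le C_{ijh},\tag{3}$$
$$\sum_j C_{ijh}\le K_{\rm spine}.\tag{4}$$

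Let $\mathrm{Loss}$ be the supremum over $T$ of the least feasible $\varepsilon$. Define $\mathrm{Loss}^*$ in the same way, but allow arbitrary paths through spines and leaves, with the two directions routed independently. Then $\mathrm{Loss}^*\le\mathrm{Loss}$.

There are two simple benchmarks. First, splitting $T$ evenly over the planes and rounding up gives $\mathrm{Loss}\le P/K_{\rm spine}$. This says nothing once $P\ge K_{\rm spine}$.

Second, let $\tau=2$ and $\rho\le1/2$, and drop the polarization constraint (2). The matrix $\lceil(1-2\rho)T[i,j]/2\rceil$ has row and column sums at most $nH$. König's theorem (Section II-D) distributes these circuits over the planes, for a loss of $2\rho$.

The next theorem shows that constraint (2) costs far more than $2\rho$ when $\rho$ is small.

**Theorem 2.1.** *Let $\tau\ge1$, $P\ge6n$, and $\beta=\min\{1,(\rho/\tau^2)^{1/3}\}$.*

*(a) $\mathrm{Loss}^*\ge\min\{1,\rho\}/24$.*

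*(b) If $\beta n\ge3$, then $\mathrm{Loss}^*\ge\beta/1000$.*

*Proof.* Write $K=K_{\rm leaf}$. Both constructions have all row sums equal to $K$. Suppose such a matrix is carried with loss $\varepsilon$. Averaging the routing with its reversal lets us treat links, paths and leaf pairs as undirected.

**Removing detours.** The total traffic in $T$ is $G/2$. The total circuit capacity is at most $G/2$, and the total leaf–spine capacity is $G$. Every path uses at least one circuit and two leaf–spine links.

Hence paths with two or more circuits carry at most $\varepsilon G/2$. So do paths with four or more leaf–spine links. Delete both kinds. What remains uses direct paths and leaves an amount
$$D\le 3\varepsilon G/2\tag{5}$$
of $T$ unserved. The idle circuit capacity is then also at most $D$.

**Part (a).** Arrange the Pods in a cycle. Give each non-adjacent pair of Pods the traffic $s=\min\{1/2,N/(P-3)\}$, and each adjacent pair $(N-(P-3)s)/2$. Spread these amounts uniformly over the leaf pairs.

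A non-adjacent pair either has no circuit and leaves $s$ unserved, or has idle capacity at least $1-s\ge s$. So $sP(P-3)/2\le2D$. Part (a) follows from (5) and $P\ge6$.

**Part (b): the matrix.** Put $g=\lfloor\beta n/3\rfloor$ and $\Gamma=\lfloor P/6\rfloor$. The hypotheses give $n\ge3$ and $P\ge18$, and therefore
$$g\ge\beta n/6,\qquad \Gamma\ge P/9,\qquad 3\Gamma-1\ge P/4 .$$

Form $\Gamma$ disjoint triples of Pods, and call these Pods and their leaves *mixed*. The other Pods are *anchor Pods*. There are at least $\max\{3n,3\Gamma\}$ of them.

Assign $3n-g$ *anchor leaves* to each triple in turn, taking unused leaves from the anchor Pods in round-robin order. There are enough leaves for this, and the anchors of one triple lie in distinct Pods. The matrix has three parts.

*Bulk traffic.* For each triple, cut a segment of length $3n-g$ in two ways. The first has $3n-g$ unit intervals, one per anchor. The second has $3n$ equal intervals, one per mixed leaf, cycling through the three Pods. The traffic between an anchor and a mixed leaf is $K$ times the overlap of their intervals.

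This saturates every anchor. A unit interval overlaps at most three consecutive mixed intervals, and these belong to different Pods. Hence at most one leaf pair communicates between any mixed Pod and any anchor Pod. We say that the mixed leaf of that pair *owns* the circuits between the two Pods.

*Background traffic.* Each mixed leaf has $gK/(3n)$ left. Spread this evenly over the mixed leaves of other Pods. Each such pair receives $w=gK/(3n^2(3\Gamma-1))$, and
$$(2g\tau)^2w\le\frac{16}{3}\Big(\frac gn\Big)^3\frac{\tau^2}{\rho}\le\frac{16}{81}<\frac15.\tag{6}$$

*Filler traffic.* At least $\Gamma g\ge3$ leaves of the anchor Pods remain unused. Their numbers in the anchor Pods differ by at most one, so no Pod holds more than half of them. Place them as unit arcs on a circle, Pod by Pod. The traffic between two of them is $K$ times the overlap of one arc with the antipode of the other. This saturates them and creates no traffic within a Pod.

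**Part (b): the bound.** Let $U_{th}$ be the idle capacity on the plane-$h$ links of the anchors of triple $t$. The sum of all $U_{th}$ is the unserved bulk traffic, so it is at most $D$.

In plane $h$, triple $t$ carries bulk flow $(3n-g)\tau-U_{th}$. Its mixed leaves therefore have total capacity $g\tau+U_{th}$ not used by bulk flow.

Call a mixed leaf *closed* in plane $h$ if it owns at least $\tau$ circuits there, and *open* otherwise. Divide the background flow into three types.

1. *Flow with an end in a triple for which $U_{th}>g\tau$.* Such a triple has room for at most $2U_{th}$ in plane $h$. This type totals at most $2D$.

2. *Other flow with a closed end.* If a closed leaf carries bulk flow $y$ in that plane, its background flow is at most $\tau-y$. This is at most the idle capacity of the circuits it owns there. This type totals at most $D$.

3. *The rest.* An open leaf carries bulk flow at most $\tau-1$. So a triple with $U_{th}\le g\tau$ has at most $2g\tau$ open leaves in plane $h$. By (6), a given pair of Pods carries at most $1/5$ of type 3 in a given plane. If it carries any, it has a circuit there, and at least $4/5$ of a unit is idle or used by types 1 and 2. This type totals at most $(D+2D+D)/4=D$.

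The background traffic is $\Gamma gK/2$, of which at most $D$ is unserved. Hence $\Gamma gK/2\le5D$. By (5),
$$\varepsilon\ge\frac{\Gamma g}{15Pn}\ge\frac{\beta}{810}.\qquad\blacksquare$$

**Discuss:** The exponent has a simple source. For constant $\tau$, bulk traffic leaves only about a $\beta$ fraction of a Pod's leaves open in each plane. One circuit then reaches a $\beta^2$ fraction of the leaf pairs of its two Pods, so background traffic needs about $P/\beta^2$ circuits per Pod. Only about $\beta N$ ports are free for it.

### D. Mathematical Preliminaries

We use **König's theorem** in this form: a bipartite multigraph of maximum degree at most $kn$ can be split in polynomial time into $k$ subgraphs of maximum degree at most $n$. We also use two rounding theorems.

**Theorem 2.2** (Beck–Fiala [5], vector form). *Given real vectors of $\ell_1$-norm at most 1, one can find signs in polynomial time so that their signed sum has $\ell_\infty$-norm at most 2.*

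**Theorem 2.3** (Dependent rounding [6]). *A fractional matching $y$ of a bipartite graph can be turned in polynomial time into a random matching that contains each edge $f$ with probability $y_f$. Each step takes a cycle or a maximal path of fractional edges, and alternately adds and subtracts along it one random amount of conditional mean zero.*

The following consequence uses the standard negative-correlation argument for such roundings [7].

**Lemma 2.4.** *Let $f_1,\dots,f_k$ be pendant edges whose degree-one ends lie on the same side. Let $I_j$ indicate that $f_j$ is chosen. If $t_1,\dots,t_k$ are all nonnegative or all nonpositive, then*
$$\mathbb E\exp\Big(\sum_j t_jI_j\Big)\le\prod_j\big(1+y_{f_j}(e^{t_j}-1)\big).$$

*Proof.* A cycle contains none of these edges, and a path contains at most two. If it contains two, it has even length, so they move in opposite directions. The numbers $e^{t_j}-1$ have a common sign. Hence the product, evaluated at the current $y$, is a supermartingale. Its final value is $\exp(\sum_jt_jI_j)$. $\blacksquare$

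## III. Path to Near-Clos Throughput

Sections III-A to III-C assume $\tau=2$, and use the quantity
$$\delta=\rho\ln\Big(e+\frac1\rho\Big)+\frac{\ln\eta}{\min\{K_{\rm leaf},K_{\rm spine}\}}.$$

### A. A Polynomial-Time Algorithm for Logical Topology Design

Let $R$ be a nonnegative $\eta\times\eta$ matrix. Its rows and columns are called *nodes*, and they form the two *sides* of a bipartite graph. Write $R(v)$ for the sum of node $v$, and $\|R\|=\max_vR(v)$.

A **layer** is a nonnegative matrix $X$ with $\|X\|\le1$ such that the $P\times P$ matrix $\lceil X[i,j]\rceil$ has row and column sums at most $n$. A nonnegative matrix that is entrywise at most a layer is again a layer. So is any nonnegative matrix with $\|X\|\le1$ and integer block sums.

Suppose that $(1-\varepsilon)T/2=X^1+\dots+X^H$, where each $X^h$ is a layer. Following the sender–receiver split of [1], [3], set
$$x_{abh}=X^h_{ab}+X^h_{ba},\qquad C_{ijh}=\lceil X^h[i,j]\rceil+\lceil X^h[j,i]\rceil.\tag{7}$$
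These values are symmetric and satisfy (1)–(4). It therefore suffices to split a matrix into few layers.

#### 1) Sampling one layer

The sampler takes a matrix $R$, a *scale* $m$, and a slack $0<\sigma\le1/100$ with
$$\|R\|\le(1-5\sigma)m,\tag{8}$$
$$m\sigma^3\ge10^4\Big(\frac Pn\ln\frac1\sigma+\ln\eta\Big),\qquad n\sigma\ge10^4\ln\eta.\tag{9}$$
It aims to serve about $R(v)/m$ at every node $v$. Put
$$\theta=\frac{512}{\sigma}\ln\frac1\sigma,\qquad M=\frac{12\theta}{\sigma},\qquad J=\Big\lceil\frac{\eta}{\sigma^2}\Big\rceil.$$
From (9) we get $18/\sigma\le n\le\eta$, and then $\theta\le n$. Consequently
$$M\le n^2,\qquad \frac{3M}{2n}\le\theta,\qquad \frac{PM}{n}\le\sigma m.\tag{10}$$

**Step 1: Group the fractional traffic.** Give each node two *roles*, an *exclusive* role and a *shared* role. Treat each block of $R-\lfloor R\rfloor$ as follows.

- While some row or column of the block has unassigned entries of total at least $\theta$, group these entries into a **star** with that node as *hub*. Each entry becomes an edge from the hub's exclusive role to the shared role of its other node.
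- Each remaining entry becomes a **core edge** between two shared roles. The core edges of the block have total weight below $\theta$ at every role.
- For each of the $n^2$ positions of the block, add a dummy **padding edge** of weight $M/n^2$ between the two shared roles.

The weight $F_f$ of a star or core edge is its entry, which is below 1. Edges of weight zero are discarded. A **class** is either a star, or the set of all core and padding edges of one block. Let $F(u)$ be the total weight at role $u$, and put $q_u=F(u)/m+2\sigma$.

**Step 2: Choose dedicated circuits and roles.** Give the edge between row $a$ and column $b$ the value $\lfloor R_{ab}\rfloor/m$. Attach to each node two pendant edges, one of value $q_u$ for each of its roles $u$.

By (8) and (10), this is a fractional matching. Round it by Theorem 2.3. Set $r_u=1$ if the pendant edge of $u$ is chosen and $r_u=0$ otherwise. Set $d_u=q_u$.

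**Step 3: Fill shared circuits.** We regard $r_u$ as remaining capacity and $d_u$ as remaining demand plus slack. At all times, define
$$Z_u=\frac{r_u}{d_u},\qquad \Lambda_u(Q)=\sum_{f=uu'\in Q}F_fZ_{u'}\quad\text{for an edge set }Q.$$

Run $J$ rounds. A round is *regular* if both of the following hold at its start:

- $|\Lambda_u(\text{all edges})-F(u)|\le\sigma m$ for every role $u$.
- For each Pod and each side, the $Z$-values of the $n$ shared roles sum to a number in $[n/2,3n/2]$.

In an irregular round no edge is *live*. In a regular round the live edges are:

- all padding edges;
- the edges of each star $Q$ whose hub role $u$ has $\Lambda_u(Q)\ge\theta/2$;
- each core edge whose two ends $u$ both satisfy $\Lambda_u(\text{core edges of its block})\le2\theta$.

Put $B_f=F_fZ_uZ_{u'}$ for a live edge $f=uu'$, and $B_f=0$ for other edges. Write $B(Q)=\sum_{f\in Q}B_f$.

Select at most one class, taking $Q$ with probability $B(Q)/(mJ)$. Put flow $B_f/B(Q)$ on each edge $f$ of the selected class. This is exactly one full circuit. With $\ell_u$ denoting the flow placed at $u$ in this round, update every role by
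$$r_u'=r_u-\ell_u,\qquad d_u'=d_u-\frac{\Lambda_u(\text{live edges})}{mJ}.$$

**Step 4: Output.** Discard the flow on padding edges. Cap the accumulated flow on every other edge $f$ at $F_f$. Add one unit at each position $(a,b)$ matched in Step 2, and call the resulting matrix $X$.

#### 2) The Layer-Peeling algorithm

1. Put $\sigma_0=(4\cdot10^4\delta)^{1/3}$ and $\kappa=\sigma_0^3H$. If $\sigma_0>10^{-4}$, return the empty routing. Otherwise put $\varepsilon=50\sigma_0$, $R=(1-\varepsilon)T/2$ and $\Delta=(1-\varepsilon)H$.

2. While $\Delta\ge10^6\kappa$, run a *stage*:
   - Put $\sigma=(\kappa/\Delta)^{1/3}$. Let $m$ be the least even integer with $(1-10\sigma)m\ge\Delta$.
   - Call the sampler with scales $m,m-1,\dots,m/2+1$, subtracting each output from $R$.
   - If a call would violate (8), or if $\|R\|>m/2$ at the end, undo and repeat the stage. Otherwise set $\Delta=m/2$.

3. Split the remaining matrix into layers by Lemma 3.6.

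4. Add zero layers until there are $H$, and return (7).

### B. Time Complexity Analysis

We count operations on real numbers at unit cost. A sampler call has $J\le\eta^3$ rounds of $O(\eta^2)$ operations each, and its other steps are polynomial. We show below that a stage succeeds with probability at least $1/2$, and that at most $H$ layers are kept. So there are at most $2H$ calls in expectation. The final splitting is also polynomial, and the expected running time is polynomial in $G$.

### C. Throughput Analysis

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. For $\tau=2$ and every traffic matrix, Layer-Peeling returns a solution of (1)–(4) with loss at most $c\,\delta^{1/3}$. In particular, $\mathrm{Loss}\le c\,\delta^{1/3}$.*

The first three lemmas concern one sampler call under (8) and (9).

**Lemma 3.2 (Feasibility).** *Throughout Step 3, $0\le r_u\le1$ and $d_u\ge\sigma$, so $0\le Z_u\le1/\sigma$. In each round, $d_u\le2d_u'$ and an edge $f$ receives at most $2F_f/(\sigma\theta)$. Each $Z_u$ is a martingale of mean 1. The output is a layer with $X\le R$.*

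*Proof.* We argue by induction on the rounds, showing also that $r_u\in\{0,1\}$ for exclusive roles.

A round lowers $d_u$ by at most $(F(u)/m+\sigma)/J\le1/J\le\sigma$. Since $d_u$ starts at $F(u)/m+2\sigma$, both claims about $d_u$ follow. The selection probabilities sum to at most $\eta m\sigma^{-2}/(mJ)\le1$.

Suppose a star $Q$ with hub role $u$ is selected. Then $Z_u>0$, so $r_u=1$, and the hub receives exactly 1. An edge $f=uu'$ receives
$$F_fZ_{u'}/\Lambda_u(Q)\le2F_fZ_{u'}/\theta.$$
This is at most $2F_f/(\sigma\theta)$, and also at most $\sigma Z_{u'}\le r_{u'}$.

Suppose instead that the core and padding class $Q$ of a block is selected. The padding alone gives $B(Q)\ge M/4=3\theta/\sigma$. At a role $u$, the values $B_f$ with $f\in Q$ sum to at most $Z_u(2\theta+3M/(2n))\le3\theta Z_u$. So $\ell_u\le\sigma Z_u\le r_u$. An edge receives at most $F_f/(3\sigma\theta)$. This completes the induction.

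Conditionally on the past, $d_u'$ is determined and $\mathbb E\ell_u=Z_u(d_u-d_u')$. Hence
$$Z_u'=Z_u-\frac{\ell_u-\mathbb E\ell_u}{d_u'}.\tag{11}$$
So $Z_u$ is a martingale, and Step 2 gives it mean 1.

Finally, consider the matched units together with all the flow of Step 3, including padding. A node is either matched to another node or has at most one chosen role, so its load is at most 1. Every block sum is an integer. This matrix is therefore a layer, and so is $X$, which lies below it. A matched position has $\lfloor R_{ab}\rfloor\ge1$, so the caps give $X\le R$. $\blacksquare$

The variables $Z_u$ are dependent, because one circuit loads many roles at once. Sums over one side nevertheless obey a Chernoff-type bound, uniformly in time.

**Lemma 3.3 (Concentration).** *Let $w_u\in[0,1]$ be fixed weights on the roles of one side. Let $\mu\ge\sum_uw_u$ and $0<\lambda\le2\mu$. Then*
$$\Pr\Big[\Big|\sum_uw_u(Z_u-1)\Big|\ge\lambda\ \text{at some time in Step 3}\Big]\le2\exp\Big(-\frac{\sigma\lambda^2}{32\mu}\Big).$$

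*Proof.* Put $t=\sigma\lambda/(16\mu)\le\sigma/8$. Take $\alpha_u=tw_u$ for the upper tail, or $\alpha_u=-tw_u$ for the lower tail. With sums over the given side, define
$$\phi_u=\alpha_u+8\alpha_u^2\Big(\frac1\sigma-\frac1{d_u}\Big),\qquad \Phi=\exp\Big(\sum_u\phi_uZ_u\Big).$$
We have $0\le\phi_u-\alpha_u\le|\alpha_u|$. So the $\phi_u$ are all nonnegative or all nonpositive, $|\phi_u|\le2|\alpha_u|$, and $|\phi_u|/d_u\le1/4$.

We first show that $\Phi$ is a supermartingale. Condition on the past, which determines $d_u'$ and $\phi_u'$. Put $\xi=\sum_u\phi_u'\ell_u/d_u'$. By (11),
$$\sum_u\phi_u'Z_u'=\sum_u\phi_u'Z_u-(\xi-\mathbb E\xi).$$

The loads on one side sum to at most 1, so $|\xi|\le1/4$. The inequality $e^{-\xi}\le1-\xi+\xi^2$ then gives $\mathbb Ee^{-(\xi-\mathbb E\xi)}\le\exp(\mathbb E\xi^2)$. By Cauchy–Schwarz and $d_u\le2d_u'$,
$$\mathbb E\xi^2\le\sum_u\frac{4\alpha_u^2\,\mathbb E\ell_u}{d_u'^2}\le\sum_u8\alpha_u^2Z_u\Big(\frac1{d_u'}-\frac1{d_u}\Big)=\sum_u(\phi_u-\phi_u')Z_u.$$
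Thus $\mathbb E\Phi'\le\Phi$.

Initially $Z_u=r_u/q_u$. Lemma 2.4 bounds the initial expectation:
$$\mathbb E\Phi\le\prod_u\big(1+q_u(e^{\phi_u/q_u}-1)\big)\le\exp\sum_u\Big(\phi_u+\frac{\phi_u^2}{q_u}\Big)\le\exp\Big(\sum_u\alpha_u+\frac{8t^2\mu}{\sigma}\Big).$$

Since $\phi_u\ge\alpha_u$ and $Z_u\ge0$, a deviation of $\lambda$ in the chosen direction forces $\Phi\ge\exp(\sum_u\alpha_u+t\lambda)$. By the maximal inequality for nonnegative supermartingales, the probability that this ever happens is at most
$$\exp(8t^2\mu/\sigma-t\lambda)=\exp(-\sigma\lambda^2/(32\mu)).\qquad\blacksquare$$

**Lemma 3.4 (Service rate).** *Every node $v$ satisfies $\mathbb EX(v)\ge R(v)/m-4\sigma$.*

*Proof.* We bound each way in which flow can be lost.

*Irregular rounds.* The total weight between two roles is at most 2. Apply Lemma 3.3 to half the weights at a role, with $\mu=m/2$ and $\lambda=\sigma m/2$. Apply it also to the shared roles on one side of a Pod, with $\mu=n$ and $\lambda=n/2$. By (9), the probability of any irregular round is at most
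$$8\eta e^{-\sigma^3m/64}+4Pe^{-\sigma n/128}\le\eta^{-4}\le\sigma^4.$$

*Edges that fail their test.* For a star, let $\mu\ge\theta$ be its weight and take $\lambda=\mu/2$. The star fails its test with probability at most $2e^{-\sigma\theta/128}=2\sigma^4$. For each end of a core edge, take $\mu=\lambda=\theta$. The edge fails with probability at most $4\sigma^{16}$.

*Caps.* Put $\zeta=\sigma\theta/2=256\ln(1/\sigma)$. Multiply the flow that $f$ receives in each round by $\zeta/F_f$. By Lemma 3.2, this gives variables $\psi\in[0,1]$. Their conditional means sum to at most $\zeta/(m\sigma^2)\le\zeta/8$. Since $e^\psi\le1+2\psi$, we get $\mathbb E\exp(\sum\psi)\le e^{\zeta/4}$. So $f$ accumulates more than $F_f/2$ with probability at most $e^{-\zeta/4}=\sigma^{64}$.

Call a non-padding edge *spoiled* in a regular round if it is not live or already holds more than $F_f/2$. For a given edge and round, this event has probability at most $3\sigma^4$. Flow placed on an unspoiled edge survives Step 4, because one round adds at most $F_f/2$.

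Now fix a role $u$, and let $F^*(u)\le m$ be its non-padding weight. If $u$ is shared, padding contributes $PM/n$ to $F(u)$, and in a regular round at most $\frac32PM/n$ to $\Lambda_u(\text{all edges})$. If $u$ is exclusive, it has no padding. In either case, (10) shows that in a regular round
$$\Lambda_u(\text{non-padding edges})\ge F^*(u)-\tfrac32\sigma m.$$

Also $\mathbb E[Z_u\mathbf 1_{\rm regular}]\ge1-\sigma^3$, and always $Z_uZ_{u'}\le\sigma^{-2}$. The expected surviving flow at $u$ in each round is therefore at least
$$\frac{(1-\sigma^3)F^*(u)-\frac32\sigma m-3\sigma^2F^*(u)}{mJ}\ge\frac1J\Big(\frac{F^*(u)}m-2\sigma\Big).$$
Sum over the rounds and the two roles of $v$. Adding the expected matched flow $\lfloor R\rfloor(v)/m$ proves the lemma. $\blacksquare$

**Lemma 3.5 (One stage).** *Let $m$ be even, $\sigma\le1/100$ and $\|R\|\le(1-10\sigma)m$. Suppose that (9) holds at scale $m/2$. Then a stage succeeds with probability at least $1/2$.*

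*Proof.* Let $R_s$ be the remainder after $m-s$ calls, and put $Y_s(v)=R_s(v)/s$. Stop as soon as some $Y_s(v)$ exceeds $1-5\sigma$. Until then every call is valid, and
$$Y_{s-1}(v)-Y_s(v)=\frac{Y_s(v)-X(v)}{s-1}.$$

Given the past, this increment lies in an interval of length at most $2/m$. By Lemma 3.4, its conditional mean is at most $8\sigma/m$. The total drift over $m/2$ steps is thus at most $4\sigma$.

By the maximal Azuma–Hoeffding inequality, $Y_s(v)$ ever rises by more than $5\sigma$ with probability at most $e^{-\sigma^2m}$. By (9), the union over the $2\eta$ nodes has probability below $1/2$. Outside that event, all calls are valid and $\|R_{m/2}\|\le m/2$. $\blacksquare$

**Lemma 3.6 (The remainder).** *Every nonnegative $R$ can be split in polynomial time into at most $162z$ layers, where $z=\lceil\|R\|+P/n\rceil$.*

*Proof.* Cut each nonzero block into $\lceil R[i,j]\rceil$ equal pieces. Associate a vector with each piece. It lists the row and column sums of the piece, together with an entry $1/n$ for its row Pod and another for its column Pod. Each vector has $\ell_1$-norm at most 4, and every coordinate of their sum is at most $z$.

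By Theorem 2.2, any set of pieces can be split in two so that each part receives at most half of each coordinate, plus 4. Do this recursively to depth $\lceil\log_2z\rceil$. We get fewer than $2z$ groups, each with all coordinates at most 9.

View the pieces of a group as edges between row Pods and column Pods. By König's theorem, the group splits into 9 subgroups with at most $n$ pieces at each Pod on each side. One ninth of the sum of a subgroup is a layer. Each group thus yields 81 layers. $\blacksquare$

*Proof of Theorem 3.1.* If $\sigma_0>10^{-4}$, the bound holds trivially for $c$ large enough. Assume $\sigma_0\le10^{-4}$. We have $P/n=2\rho H$ and $\sigma_0\ge\rho^{1/3}$, so the definition of $\delta$ gives
$$\frac\kappa2\ge10^4\Big(\frac Pn\ln\frac1{\sigma_0}+\ln\eta\Big),\qquad n\sigma_0\ge n\sigma_0^3\ge10^4\ln\eta.$$

The algorithm maintains $\|R\|\le\Delta\le H$. In each stage, $\sigma_0\le\sigma\le1/100$ and $(m/2)\sigma^3\ge\kappa/2$. So Lemma 3.5 applies.

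Since $\sigma\Delta\ge\kappa\ge2$, we have $m\le(1+13\sigma)\Delta$. A stage produces $m/2$ layers and replaces $\Delta$ by $m/2\le0.565\Delta$. The number of layers so far plus $\Delta$ therefore grows by
$$m-\Delta\le13\kappa^{1/3}\Delta^{2/3}.$$
These increases are bounded by a geometric series of sum at most $42\kappa^{1/3}H^{2/3}=42\sigma_0H$.

At the end, $\|R\|<10^6\kappa$. Lemma 3.6 then uses at most $162(10^6+2)\kappa\le2\sigma_0H$ layers. The total is at most $(1-50\sigma_0+44\sigma_0)H\le H$, so (7) carries $T$ with loss $50\sigma_0$. $\blacksquare$

### D. How to size the cluster and choose $\tau$

**Theorem 3.7.** *Let $K_{\rm leaf}=K_{\rm spine}=K$ and $\gamma=G/K^4$.*

*(a) If $6/K\le\gamma\le1$, then $\mathrm{Loss}^*\ge\gamma^{1/3}/1000$ for every $\tau$.*

*(b) If $6/K\le\gamma\le1$ and $\tau=2$, then $\mathrm{Loss}=O\big((\gamma\ln(e+1/\gamma))^{1/3}\big)$.*

*(c) For $\tau=2$ and $K\to\infty$, each of $\mathrm{Loss}$ and $\mathrm{Loss}^*$ tends to zero if and only if $G=o(K^4)$.*

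*Proof.* Here $\rho=\gamma\tau^2$ and $P/n=\gamma K\tau^2$.

(a) Theorem 2.1 applies with $\beta=\gamma^{1/3}$. If $\beta n\ge3$, use its part (b). Otherwise $\tau>\beta K/3$, so
$$\rho>\beta^5K^2/9\ge\beta(\gamma K)^2/9\ge4\beta.$$
Its part (a) then gives a loss of at least $\beta/24$.

(b) We have $\rho=4\gamma$ and $\eta\le K^3$. The function $y\ln(e+1/y)$ is increasing and $\gamma\ge1/K$, so $(\ln\eta)/K\le3\gamma\ln(e+1/\gamma)$. Apply Theorem 3.1.

(c) If $\gamma\to0$, then $\delta\to0$. If $\gamma$ stays above a positive constant along a subsequence, then eventually $P\ge6n$ there, and Theorem 2.1(a) bounds the loss away from zero. $\blacksquare$

The choice $\tau=2$ was made in [1] to guarantee feasibility for integer requirements. In the range of Theorem 3.7(a), it is also optimal for real-valued traffic, up to a factor $O(\ln^{1/3}(e+1/\gamma))$.

**Remark: Asymmetric traffic on simplex circuits.** The decomposition into layers never uses the symmetry of $T$. If circuits can be set up separately in each direction, as in [11], a layer is itself a valid plane for $\tau=1$. The bound of Theorem 3.1 then holds with $\tau=1$ for every nonnegative matrix whose row and column sums are at most $K_{\rm leaf}$.

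## IV. Related Work

### A. Topology design for OCS-based clusters

Pod-level topology engineering [2], [12] chooses circuits from aggregated traffic and does not impose constraint (2). The closest work is that of Han et al. [1], who introduced this constraint and settled integer requirements for $\tau=2$. Theorem 2.1 is consistent with their theorem, and shows that its integrality hypothesis cannot be removed. Cross Wiring [3] addresses the next step, which maps a logical topology onto the OCSes.

### B. Throughput of demand-aware networks

Addanki, Avin and Schmid [4] and Bentert, Avin and Schmid [10] study worst-case throughput when circuits join the traffic endpoints themselves. That model has no leaf-to-spine constraint, which is what produces the cube root here. Our initial split of a matrix into integer and fractional parts appears in [4]. That paper also reports training traffic made of a few heavy flows over a thin residual, which is the qualitative shape of our hard instance.

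### C. Randomized rounding

Building an edge colouring by repeatedly sampling one matching follows Cohen, Peng and Wajc [9]. Normalizing by a history-dependent quantity to obtain a martingale follows Blikstad, Svensson, Vintan and Wajc [8]. Those works select whole edges. Our sampler fills each circuit with fractions of many entries, and the stars, padding and Lemma 3.3 let it do so without overloading a leaf.

## V. Discussion

**Scope.** The traffic matrix is known, fixed and splittable. With duplex circuits it must also be symmetric. The constants are not optimized, so Theorem 3.1 gives no numerical guarantee at present switch radices. We report no simulations.

**Open questions.** A factor of order $\ln^{1/3}(e+1/\gamma)$ separates the bounds in Theorem 3.7. We have not determined the order of the loss when $P<6n$. The lower bound uses the fact that circuits stay within a plane, and other physical wirings may behave differently.

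## VI. Conclusion

We bounded the worst-case throughput that a leaf–spine–OCS cluster gives up against a Clos fabric on symmetric, splittable, real-valued traffic. For switches with $K$ downlinks and $K$ uplinks, $\tau=2$ and $6K^3\le G\le K^4$, the loss is of order $(G/K^4)^{1/3}$, up to the cube root of a logarithm. A randomized polynomial-time algorithm attains this with direct paths. Neither multi-hop routing nor a different $\tau$ can improve the exponent.
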